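\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\par\vspace{2mm}\noindent\emph{#1}}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{plain}
\newtheorem{lemma}[assumption]{Lemma}
\newtheorem{proposition}[assumption]{Proposition}
\newtheorem{theorem}[assumption]{Theorem}
\newtheorem{corollary}[assumption]{Corollary}

\title{How Many Models Are Too Many?\\ Sharp Thresholds for Bootstrap Correction of\\ Rank-Induced Bias under Exact Tiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sorting $J$ models by their average scores on $N$ tasks biases the score shown at each position. \citet{xu2026} give a Gaussian formula for this bias and remove its leading term with an $m$-out-of-$N$ bootstrap, for fixed $J$. We determine exactly how fast $J$ may grow. We keep their setting of i.i.d.\ bounded tasks, arbitrary dependence among models, and exact population tiers separated by a fixed gap, and we take the worst case over task distributions. At every position, the Gaussian formula has error $o(N^{-1/2})$ if and only if $\log J=o(\sqrt N)$. At every position, the bootstrap leaves bias $o(N^{-1/2})$ if and only if $\log^2J=o(m)$ and $m\sqrt{\log J}=o(N)$. Some deterministic resample size therefore works if and only if $\log J=o(N^{2/5})$. In that range, the best resample size leaves the winner a worst-case bias of exact order $(\log J/N)^{5/6}$. One explicit family of leaderboards gives all the lower bounds. The upper bounds rest on a central limit theorem, in Wasserstein distance, for the $k$-th largest coordinate of a sum of bounded i.i.d.\ vectors. It is uniform in $k$ and in the covariance throughout the optimal range $\log J=o(\sqrt N)$. We prove it by reducing an arbitrary order statistic to maxima and minima whose number depends on neither $J$ nor $k$.
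\end{abstract}

\section{Introduction}\label{sec:intro}

A leaderboard gains models much faster than it gains tasks. The snapshot of SWE-bench Verified studied by \citet{xu2026} has 173 entries on 500 tasks, and one of their LiveBench categories has 81 entries on 50 tasks. Sorting that many noisy averages moves lucky models up and unlucky models down. \citet{xu2026} call the resulting error \emph{rank-induced bias}. When the models form tiers of equal ability, they show that its leading term is an expected Gaussian order statistic divided by $\sqrt N$. They also show that an $m$-out-of-$N$ bootstrap, the score adjustment in their RULER report, removes this term. Both guarantees cover every position and every dependence structure, and both hold the number of models $J$ fixed. We ask how large $J$ can be before they fail.

Existing high-dimensional limit theorems do not settle this question. For the maximum, Gaussian approximation with exponentially many coordinates goes back to \citet{cck2013}, and near-optimal Kolmogorov bounds under arbitrary covariance are now available \citep{cckk2026,lopes2026}. These bounds require at least $\log J=o(N^{1/3})$ in the worst case. For the $k$-th largest coordinate, the Kolmogorov bound of \citet{ding2025} is of order $k^2\{\log^5(JN)/N\}^{1/4}$, so it gives no information about the middle of a large leaderboard. The middle is harder for a structural reason. A median is neither convex nor concave, and the usual way to write it as a difference of maxima uses exponentially many terms in $J$. Appendix~\ref{app:related} discusses this literature further.

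We find that the limit on $J$ is nevertheless the same at every position. The Gaussian formula is uniformly valid exactly when $\log J=o(\sqrt N)$. The bootstrap stops earlier. A small resample misses rare tasks that separate the models, and a large resample mistakes the luck of the original sample for ability. A resample size that avoids both errors exists exactly when $\log J=o(N^{2/5})$. For RULER's default $m=\lfloor N^{0.9}\rfloor$, the limit is $\log J=o(N^{1/5})$.

\medskip\noindent\textbf{Contributions.}
The leaderboard results below are worst-case statements for i.i.d.\ bounded tasks and exact tiers with a fixed gap.

\begin{itemize}[leftmargin=*,nosep]
\item \textbf{Sharp thresholds at every position.} We give necessary and sufficient conditions on $(N,J)$ for the bias expansion and on $(N,m,J)$ for the bootstrap correction. No logarithmic factor separates the necessary conditions from the sufficient ones (Theorems~\ref{thm:expansion} and~\ref{thm:bootstrap}).

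\item \textbf{A floor on residual bias.} When $\log(2J)\le N^{2/5}$, every deterministic resample size leaves a worst-case bias of order at least $(\log J/N)^{5/6}$ at every position. At rank~1, a resample size of order $N^{2/3}(\log J)^{1/3}$ attains this floor (Corollary~\ref{cor:size}).

\item \textbf{Gaussian approximation at all ranks in the optimal dimension range.} We prove a Wasserstein central limit theorem for an arbitrary order statistic under the sole growth condition $\log J=o(\sqrt N)$ (Theorem~\ref{thm:clt}). Its main step is a dimension-free reduction from order statistics to extremes (Proposition~\ref{prop:reduction}). Neither result uses tiers.
\end{itemize}

\section{Model, Bootstrap, and Thresholds}\label{sec:model}

We use the model of \citet{xu2026}. The task rows $Y_1,\dots,Y_N$ are i.i.d.\ from a distribution $P$ on $[0,1]^J$, where $J\ge2$. They have mean $\tau$, covariance $\Sigma$, and sample mean $\hat\tau$. The model at position $k$ is $\hat\pi(k)$, and ties are broken by a fixed ordering of the models. The rank-induced bias is
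\[
 b_N(k)=\E\bigl[\hat\tau_{\hat\pi(k)}-\tau_{\hat\pi(k)}\bigr].
\]
Throughout, $L=\log(2J)$, $Z\sim\mathcal N(0,\Sigma)$, and $x_{(k)}$ is the $k$-th largest coordinate of $x$. The symbols $c$, $C$, and $N_0$ denote positive absolute constants, and $c$ and $C$ may change from line to line. Proofs are in Appendix~\ref{app:proofs}.

\subsection{The bootstrap correction and its worst-case error}

\paragraph{Score adjustment.}
Fix a deterministic $m\in\{1,\dots,N\}$ and draw $B$ independent resamples of $m$ rows with replacement. If resample $b$ has mean $\hat\tau^{(b)}$ and ranking $\hat\pi^{(b)}$, the amount subtracted from the score at position $k$ is
\[
 \hat b_N(k)=\sqrt{\frac mN}\,\frac1B\sum_{b=1}^B\Bigl(\hat\tau^{(b)}_{\hat\pi^{(b)}(k)}-\hat\tau_{\hat\pi^{(b)}(k)}\Bigr).
\]

\begin{assumption}[Exact tiers with a fixed gap]\label{ass:tiers}
For a fixed $\Delta\in(0,1/3]$, any two coordinates of $\tau$ are either equal or at least $\Delta$ apart. We write $\mathcal P_J(\Delta)$ for the class of such distributions $P$.
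\end{assumption}

A tier is a maximal set of models with the same mean. Suppose that position $k$ is the $r$-th position of a tier when the tiers are listed in decreasing order. We write $x_{[k]}$ for the $r$-th largest coordinate of $x$ within that tier, and we set $\delta_k=\E Z_{[k]}$.

\paragraph{Worst-case errors.}
For fixed $J$ and $P$, Proposition~2.2 of \citet{xu2026} states that $\sqrt N\,b_N(k)\to\delta_k$. Their Theorem~2.3 states that the adjusted score has bias $o(N^{-1/2})$ when $m\to\infty$ and $m/N\to0$. We measure the two errors by
\[
 \mathcal G(k)=\sup_{P\in\mathcal P_J(\Delta)}\bigl|\sqrt N\,b_N(k)-\delta_k\bigr|,
 \qquad
 \mathcal R(k)=\sup_{P\in\mathcal P_J(\Delta)}\sqrt N\,\bigl|b_N(k)-\E\hat b_N(k)\bigr|.
\]
Both depend on $N$ and $J$. The second also depends on $m$, but not on $B$.

\subsection{Sharp thresholds}

The upper bounds involve a universal nondecreasing function $\omega\colon(0,\infty)\to[0,\infty]$ with $\omega(z)\to0$ as $z\to0$. It is supplied by Theorem~\ref{thm:clt} below.

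\begin{theorem}[Range of the Gaussian bias formula]\label{thm:expansion}
For all $N\ge1$, $J\ge2$, and $1\le k\le J$,
\[
 c\min\Bigl\{1,\frac L{\sqrt N}\Bigr\}\le\mathcal G(k)\le\omega\Bigl(\frac L{\sqrt N}\Bigr)+\frac{CL}{\Delta\sqrt N}.
\]
Hence, for arbitrary sequences $J=J_N$ and $k=k_N$, we have $\mathcal G(k)\to0$ if and only if $\log J=o(\sqrt N)$.
\end{theorem}

The bootstrap must approximate the same Gaussian quantity from only $m$ tasks, and those tasks come from a sample that is itself noisy. Its error is governed by
\[
 \rho=\frac L{\sqrt m}+\frac mN\sqrt L .
\]

\begin{theorem}[Range of the bootstrap correction]\label{thm:bootstrap}
Let $N\ge N_0$, $1\le m\le N$, $J\ge2$, and $1\le k\le J$.
\begin{enumerate}[label=(\roman*),nosep]
\item We have $\mathcal R(k)\ge c\min\{1,\rho\}$.
\item If $L\le\sqrt N$, then $\mathcal R(k)\le C\omega(C\rho)+C\rho/\Delta$ and $\mathcal R(1)\le C\rho/\Delta$. Moreover, for every $P\in\mathcal P_J(\Delta)$,
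\[
 \E\bigl|\sqrt N\,\hat b_N(k)-\delta_k\bigr|\le C\omega(C\rho)+C\rho/\Delta+2\sqrt{m/N}+B^{-1/2}.
\]
\end{enumerate}
Hence, for arbitrary sequences $J_N$, $m_N$, and $k_N$, we have $\mathcal R(k)\to0$ if and only if
\[
 \log^2J=o(m)\qquad\text{and}\qquad m\sqrt{\log J}=o(N).
\]
\end{theorem}

For fixed $J$, these two conditions reduce to $m\to\infty$ and $m/N\to0$, which are the conditions of \citet{xu2026}. As $J$ grows, the window for $m$ narrows from both sides and eventually closes.

\begin{corollary}[Best resample size]\label{cor:size}
At any sequence of positions, some sequence $m_N$ gives $\mathcal R(k)\to0$ if and only if $\log J=o(N^{2/5})$. The choice $m=\lfloor N^\gamma\rfloor$ with $0<\gamma<1$ does so if and only if $\log J=o(N^{\min\{\gamma/2,\,2-2\gamma\}})$. If $N\ge N_0$ and $L\le N^{2/5}$, then
\[
 c\Bigl(\frac LN\Bigr)^{5/6}\le\min_{1\le m\le N}\ \sup_{P\in\mathcal P_J(\Delta)}\bigl|b_N(1)-\E\hat b_N(1)\bigr|\le\frac C\Delta\Bigl(\frac LN\Bigr)^{5/6}.
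\]
The lower bound holds at every position, and $m=\lceil N^{2/3}L^{1/3}\rceil$ attains the upper bound.
\end{corollary}

Thus, even with two models, the $o(N^{-1/2})$ guarantee cannot be improved beyond order $N^{-5/6}$ uniformly over task distributions. Table~\ref{tab:sizes} lists the consequences for several resample sizes.

\begin{table}[t]
\centering\small
\caption{No deterministic resample size extends the correction beyond $\log J=o(N^{2/5})$.}\label{tab:sizes}
\begin{tabular}{@{}ccc@{}}
\toprule
Resample size $m$ & Admissible $\log J$, any position & Rank-1 residual bias, fixed $J$\\
\midrule
$N^{1/2}$ & $o(N^{1/4})$ & $N^{-3/4}$\\
$N^{2/3}$ & $o(N^{1/3})$ & $N^{-5/6}$\\
$N^{4/5}$ & $o(N^{2/5})$ & $N^{-7/10}$\\
$N^{9/10}$ (RULER default) & $o(N^{1/5})$ & $N^{-3/5}$\\
$N$ & none & $N^{-1/2}$\\
$N^{2/3}L^{1/3}$ & $o(N^{2/5})$ & $N^{-5/6}$\\
\bottomrule
\end{tabular}
\par\vspace{4pt}
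\begin{minipage}{\linewidth}\footnotesize
\textit{Notes.} The middle column is necessary and sufficient for worst-case residual bias $o(N^{-1/2})$. The last column gives exact worst-case orders. All entries follow from Theorem~\ref{thm:bootstrap}.
\end{minipage}
\end{table}

\subsection{Gaussian approximation at every rank}\label{sec:clt}

To cover samples and resamples together, we work with weighted sums. Let $X_1,\dots,X_n$ be i.i.d.\ centered vectors in $[-1,1]^J$ with covariance $\Sigma$, which may be singular. Here $J=1$ is allowed. Let $w_1,\dots,w_n\ge0$ be deterministic with $\sum_iw_i^2=1$, and put
\[
 S=\sum_iw_iX_i,\qquad \beta=\text{the sum of the distinct values among }w_1,\dots,w_n .
\]
For $N$ equal weights, $\beta=N^{-1/2}$.

\begin{theorem}[Central limit theorem for an arbitrary order statistic]\label{thm:clt}
There is a universal nondecreasing $\omega\colon(0,\infty)\to[0,\infty]$ with $\omega(0+)=0$ such that, for all $y\in\R^J$, all $1\le k\le J$, and all 1-Lipschitz $f\colon\R\to\R$,
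\[
 \bigl|\E f\bigl((y+S)_{(k)}\bigr)-\E f\bigl((y+Z)_{(k)}\bigr)\bigr|\le\omega(\beta L).
\]
\end{theorem}

The lower bound in Theorem~\ref{thm:expansion} shows that the growth condition $\log J=o(\sqrt N)$ cannot be relaxed. To reach it, the passage from maxima to general ranks must lose no factor that grows with $J$ or $k$.

The next result provides such a passage. A \emph{formula of size $r$} is a function on $\R^J$ built with the operations $\max$ and $\min$ from at most $r$ leaves, counted with repetition. Each leaf is $\max_{j\in T}x_j$ or $\min_{j\in T}x_j$ for a set $T\subseteq\{1,\dots,J\}$ of any size. We use the conventions $\max\emptyset=-\infty$ and $\min\emptyset=+\infty$.

\begin{proposition}[Dimension-free reduction to extremes]\label{prop:reduction}
For every $\eps\in(0,1)$ there is an integer $r(\eps)$ with the following property. Let $1\le k\le J$, and let $G$ be a Gaussian vector in $\R^J$ with any mean and with coordinate variances at most 1. There is a random formula $g$ of size $r(\eps)$, independent of $G$, such that
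\begin{enumerate}[label=(\alph*),nosep]
\item $\Pr\{g(x)>t\}\le\eps$ for every $x\in\R^J$ and every real $t\ge x_{(k)}$;
\item $\Pr\{G_{(k)}\ge\eps\text{ and }g(G)\le-2\eps\}\le\eps$.
\end{enumerate}
\end{proposition}

Part~(b) says that the formula detects a large order statistic under the Gaussian law. Part~(a) says that it rarely overstates the order statistic of \emph{any} vector, so it can also be evaluated at the non-Gaussian sum. Theorem~\ref{thm:clt} then follows by comparing boundedly many expected maxima.

\section{A Worst-Case Family of Leaderboards}\label{sec:example}

All our lower bounds come from one construction, with parameters $\ell\ge1$ and $0<p\le1/\ell$. There are $\ell$ special task types, each of probability $p$. A special task favors one of two design choices, according to a fair coin. Let $\xi_{it}=\pm1$ record the favored choice if task $i$ has type $t$, and let $\xi_{it}=0$ otherwise. There is one \emph{sign model} for each combination of choices $a\in\{-1,1\}^\ell$, with score
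\begin{equation}\label{eq:example}
 Y_{ia}=\frac14+\frac14\sum_{t=1}^\ell a_t\xi_{it}\in\Bigl[0,\frac12\Bigr].
\end{equation}
All sign models have mean $1/4$. The best of them in a sample makes the choices that the sample happens to favor.

For $k\le(J+1)/2$, add $k-1$ models that always score 1, and fill the other $J-k+1$ places with the sign models and copies of them. This is possible whenever
\[
 \ell\le\ell_0:=\lfloor\log_2(J-k+1)\rfloor,\qquad\text{and we have}\quad\ell_0\ge\max\{1,cL\}.
\]
The distribution lies in $\mathcal P_J(\Delta)$. In every sample and every resample, position $k$ is held by a best sign model. For $k>(J+1)/2$, use the construction for position $J+1-k$ and replace $Y$ by $1-Y$. This only reverses the signs of the errors, because our calculations hold for every tie rule.

\paragraph{Rare types.}
With $p=1/(4N)$, most types do not appear in the sample. The Gaussian formula credits the leader with luck on all of them and overstates $\sqrt N\,b_N(k)$ by order $\ell/\sqrt N$. With $p=1/(4m)$ and $m/N$ small, the types appear in the sample but mostly not in a resample. The bootstrap then misses order $\ell/\sqrt m$ of the scaled bias.

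\paragraph{Common types.}
With $p=1/\ell$, the scaled bias is of order $\sqrt\ell$. A resample tends to favor the choices that the original sample favored, and the bootstrap does not count that inherited advantage as luck. It therefore misses a fraction of order $m/N$ of the bias. Appendix~\ref{app:lower} proves the resulting bounds.

Small score variances are not essential. Halve all scores and add to each an independent task effect that is uniform on $\{0,1/2\}$ and shared by all models. Every model then has variance at least $1/16$, the tier gap is $3/8$, and both errors are exactly halved.

\section{Conclusion}\label{sec:conclusion}

Under exact tiers, the fixed-$J$ theory of rank-induced bias extends to leaderboards with far more models than tasks. It extends equally far at every position. The Gaussian formula holds uniformly up to $\log J=o(\sqrt N)$, and the $m$-out-of-$N$ correction holds up to $\log J=o(N^{2/5})$. Neither range can be enlarged. Between the two thresholds the formula is still accurate, but no deterministic resample size recovers it. For worst-case bias at rank~1, the resample size should grow with the model pool at the rate $N^{2/3}(\log J)^{1/3}$.

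\paragraph{Scope and Limitations.}
The lower bounds concern the Gaussian formula and this bootstrap with deterministic $m$. They do not cover all estimators, and their least favorable distributions depend on $N$ and $m$. We have not optimized constants, so the results do not select $m$ for a benchmark of a few hundred tasks. At general positions we identify the threshold but not the rate below it, and the function $\omega$ from our proof decays slowly. We do not know whether $\omega(z)$ can be taken linear in $z$. Theorem~\ref{thm:clt} treats one rank at a time in Wasserstein distance. It gives no bound on Kolmogorov distance or on rank probabilities.

\clearpage
\appendix

\noindent\textbf{Guide to the appendices.}
Appendix~\ref{app:toy} illustrates the reduction to extremes. Appendix~\ref{app:proofs} contains the proofs, and Appendix~\ref{app:related} compares the results and methods with earlier work.

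\section{Intuition from a Two-Cluster Example}\label{app:toy}

Take $2n+1$ models. Let $n$ of them have score error $G_1$, let another $n$ have error $-G_1$, and let the last have an independent error $G_2$. The median is $G_2$ clipped to $[-|G_1|,|G_1|]$. A bounded random sample of models almost never contains the last one, so sampling alone cannot locate the median. Sampling estimates the number of models above a threshold up to a small \emph{relative} error, while here the count must be exact.

The remedy is to guess the set $U$ of models above the threshold and to count only the exceptions to that guess. In this example a few guesses suffice, and the exceptions can be counted exactly. In general, Gaussian isoperimetry provides a bounded list of guesses. For one of them, the number of exceptions is usually at most a constant times the number of models near the threshold. Lowering the threshold slightly adds all those nearby models to the count, which pays for a small relative error in counting the exceptions.

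\section{Proofs of the Main Results}\label{app:proofs}

We first prove the reduction and a comparison of expected maxima, and we combine them to obtain Theorem~\ref{thm:clt}. The upper and lower bounds for leaderboards follow.

We use three standard facts \citep{blm2013}. In the setting of Section~\ref{sec:clt}, the sub-Gaussian maximal inequality gives
\begin{equation}\label{eq:maximal}
 \E\|S\|_\infty\le\sqrt{2L},\qquad \E\|Z\|_\infty\le\sqrt{2L},\qquad \E\|S\|_\infty^2\le CL .
\end{equation}
A function of independent variables that changes by at most $d_i$ when its $i$-th argument changes has variance at most $\sum_id_i^2/4$. A 1-Lipschitz function of a standard Gaussian vector has variance at most 1. Note also that every order statistic is 1-Lipschitz for $\|\cdot\|_\infty$.

\subsection{Reduction to extremes}

Fix $\eps\in(0,1)$, and let $G$ be as in Proposition~\ref{prop:reduction}. With $\Phi$ the standard normal distribution function, set
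\[
 \psi(\alpha)=\sup_{0<p\le\alpha}\frac p{\Phi(\Phi^{-1}(p)+\eps/2)},\qquad 0<\alpha<1 .
\]
Since $\Phi(z)/\Phi(z+\eps/2)\to0$ as $z\to-\infty$, we have $\psi(\alpha)\to0$ as $\alpha\to0$.

\begin{lemma}[Small separated sets have a small union]\label{lem:separated}
Let $E_1,E_2,\dots\subseteq\R^J$ be Borel sets at pairwise $\|\cdot\|_\infty$-distance at least $\eps$. If $\Pr\{G\in E_i\}\le\alpha$ for all $i$, then $\Pr\{G\in\bigcup_iE_i\}\le\psi(\alpha)$.
\end{lemma}

\begin{proof}
Write $G=\mu+\Gamma G_0$ with $G_0$ standard Gaussian. The rows of $\Gamma$ have Euclidean norm at most 1. The preimages of the $E_i$ are therefore at Euclidean distance at least $\eps$, and their open $\eps/2$-neighborhoods are disjoint. Let $p_i=\Pr\{G\in E_i\}$. By the Gaussian isoperimetric inequality \citep{borell1975}, the $i$-th neighborhood has probability at least $\Phi(\Phi^{-1}(p_i)+\eps/2)\ge p_i/\psi(\alpha)$. These probabilities sum to at most 1.
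\end{proof}

For $x\in\R^J$ and $U\subseteq\{1,\dots,J\}$, define
\[
 D(x)=\#\{j:|x_j|<\eps\},\qquad
 e(x,U)=\#\{j\in U:x_j\le-\eps\}+\#\{j\notin U:x_j\ge\eps\}.
\]
We call the coordinates counted by $D(x)$ \emph{near}. Then $e(x,U)$ counts the other coordinates whose sign $U$ predicts wrongly.

\begin{lemma}[A bounded list of reference sets]\label{lem:reference}
There are numbers $H$ and $n_1$, depending only on $\eps$, and a deterministic family $\mathcal U$ of at most $n_1$ sets such that
\[
 \Pr\{e(G,U)\le HD(G)\text{ for some }U\in\mathcal U\}\ge1-\eps/3 .
\]
\end{lemma}

\begin{proof}
Choose $\alpha$ with $\psi(\alpha)\le\eps/12$. Let $G'$ be an independent copy of $G$, and put $U(x)=\{j:x_j>0\}$.

\step{1. Revealing signs in a fixed order.}
Fix an ordering of the coordinates. Let $T(x)$ be the set of coordinates that precede the first near coordinate of $x$, or all coordinates if none is near. Put
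\[
 q(x)=\Pr\{U(G')\cap T(x)=U(x)\cap T(x)\}.
\]
We claim that $\Pr\{q(G)\le\alpha\}\le\psi(\alpha)$.

View $U(x)$ as a binary word in the given order. Call a word \emph{rare} if it is a prefix of $U(G')$ with probability at most $\alpha$. If $q(x)\le\alpha$, then $U(x)$ has a shortest rare prefix, and this prefix lies within $T(x)$. Group such points $x$ by that prefix. Each group has probability at most $\alpha$.

Of two distinct shortest rare prefixes, neither extends the other. They therefore disagree at a coordinate $j$ that belongs to both. For points $x,x'$ in the two groups, coordinate $j$ is not near and has opposite signs, so $|x_j-x'_j|\ge2\eps$. Lemma~\ref{lem:separated} proves the claim.

\step{2. Averaging over the order.}
Now take the ordering uniformly at random, and let $\bar q(x)$ be the average of $q(x)$. Given $G'$, the event defining $q(x)$ says that no wrongly predicted coordinate lies in $T(x)$. Near coordinates and wrongly predicted coordinates form disjoint sets. Hence, with $0/0=1$,
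\[
 \bar q(x)=\E\,\frac{D(x)}{D(x)+e(x,U(G'))}.
\]
If $\bar q(x)<\alpha/2$, Markov's inequality shows that $q(x)\le\alpha$ for at least half of the orderings. Step~1 and Fubini's theorem give $\Pr\{\bar q(G)<\alpha/2\}\le2\psi(\alpha)\le\eps/6$.

\step{3. Sampling the references.}
Let $H=4/\alpha$. The last display gives
\[
 \bar q(x)\le\Pr\{e(x,U(G'))\le HD(x)\}+\alpha/4 .
\]
When $\bar q(x)\ge\alpha/2$, the probability on the right is thus at least $\alpha/4$. Draw $n_1=\lceil(4/\alpha)\log(6/\eps)\rceil$ independent copies of $U(G')$. For such an $x$, they all fail with probability at most $\eps/6$. The failure probability at $G$, averaged over the draws, is at most $\eps/3$. Some realization of the draws does at least as well.
\end{proof}

The number of exceptions to a reference set can be anywhere between $0$ and $J$. The next lemma shows that only boundedly many values need to be tested. Write $c_t(x,T)=\#\{j\in T:x_j>t\}$.

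\begin{lemma}[A bounded grid of counts]\label{lem:grid}
For every set $T$ and every integer $n\ge2$, there is a set of at most $n$ integers in $[0,|T|]$ that meets the interval $[c_{-\eps}(G,T),\,c_{-2\eps}(G,T)]$ with probability at least $1-\psi(1/n)$.
\end{lemma}

\begin{proof}
Put $a_0=-1$. For $1\le i\le n$, let $a_i$ be the least integer $a$ with $\Pr\{c_{-\eps}(G,T)\le a\}\ge i/n$. If the interval misses $\{a_1,\dots,a_n\}$, then almost surely $G$ lies in one of the sets
\[
 E_i=\{x:\ a_{i-1}<c_{-\eps}(x,T)\le c_{-2\eps}(x,T)<a_i\}.
\]
Each has probability at most $1/n$. If $x\in E_i$ and $x'\in E_{i'}$ with $i<i'$, then $c_{-2\eps}(x,T)<c_{-\eps}(x',T)$. Some coordinate therefore satisfies $x_j\le-2\eps$ and $x'_j>-\eps$. Apply Lemma~\ref{lem:separated}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:reduction}]
Take $H$, $n_1$, and $\mathcal U$ from Lemma~\ref{lem:reference}, and put $\eta=1/(H+1)$. For $U\in\mathcal U$, count the two kinds of exceptions at threshold $t$ by
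\[
 c_t^+=\#\{j\notin U:x_j>t\},\qquad c_t^-=\#\{j\in U:x_j\le t\}.
\]
Exactly $|U|+c_t^+-c_t^-$ coordinates of $x$ exceed $t$.

\step{1. A bounded list of certificates.}
Choose $n_2\ge2$ with $\psi(1/n_2)\le\eps/(6n_1)$. Apply Lemma~\ref{lem:grid} to each $U\in\mathcal U$ and to its complement, noting that $c_t^-=|U|-c_t(x,U)$. We obtain sets $\mathcal A_U^+$ and $\mathcal A_U^-$, each containing at most $n_2$ nonnegative integers. With probability at least $1-\eps/3$ at $x=G$, every $U\in\mathcal U$ has $a^\pm\in\mathcal A_U^\pm$ with
\begin{equation}\label{eq:bracket}
 c^+_{-\eps}\le a^+\le c^+_{-2\eps},\qquad c^-_{-2\eps}\le a^-\le c^-_{-\eps}.
\end{equation}
Call a triple $(U,a^+,a^-)$ from these lists a \emph{certificate} if
\begin{equation}\label{eq:certificate}
 |U|+(1-\eta)a^+-(1+\eta)a^-\ge k .
\end{equation}
There are at most $n_3=n_1n_2^2$ certificates.

Suppose that $x_{(k)}\ge\eps$, that $e(x,U)\le HD(x)$, and that \eqref{eq:bracket} holds. At least $k+D(x)$ coordinates exceed $-\eps$. Also $c^+_{-\eps}+c^-_{-\eps}\le D(x)+e(x,U)\le D(x)/\eta$. Therefore
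\[
 |U|+(1-\eta)a^+-(1+\eta)a^-\ge\bigl(|U|+c^+_{-\eps}-c^-_{-\eps}\bigr)-\eta\bigl(c^+_{-\eps}+c^-_{-\eps}\bigr)\ge k .
\]
Thus, outside an event of probability $2\eps/3$, the inequality $G_{(k)}\ge\eps$ implies that some certificate satisfies
\begin{equation}\label{eq:satisfied}
 c^+_{-2\eps}\ge a^+\quad\text{and}\quad c^-_{-2\eps}\le a^-\qquad\text{at }x=G .
\end{equation}

\step{2. Checking a certificate by sampling.}
Let $\eps'=\eps/(6n_3)$. For each certificate we build random formulas $g^+$ and $g^-$ such that, for all $x$ and $t$,
\begin{align*}
 \Pr\{g^+(x)>t\}&\ge1-\eps'\ \text{ if }c_t^+\ge a^+,&
 \Pr\{g^+(x)>t\}&\le\eps'\ \text{ if }c_t^+<(1-\eta)a^+,\\
 \Pr\{g^-(x)>t\}&\ge1-\eps'\ \text{ if }c_t^-\le a^-,&
 \Pr\{g^-(x)>t\}&\le\eps'\ \text{ if }c_t^->(1+\eta)a^-.
\end{align*}

If $a^+=0$, take $g^+=+\infty$. Otherwise, form a set $T$ by including each $j\notin U$ independently with probability $1-e^{-1/a^+}$. Then $\Pr\{\max_{j\in T}x_j>t\}=1-e^{-c_t^+/a^+}$. This is at least $1-e^{-1}$ in the first case and at most $1-e^{-1+\eta}$ in the second. Let $\theta$ be the midpoint of these two numbers. Take $q$ independent copies of $T$, and let $g^+$ be the $\lceil\theta q\rceil$-th largest of the $q$ maxima. By Hoeffding's inequality, a value of $q$ depending only on $\eta$ and $\eps'$ suffices.

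If $a^-=0$, take $g^-=\min_{j\in U}x_j$. Otherwise, include each $j\in U$ in $T$ with probability $1-e^{-1/a^-}$. Then $\Pr\{\min_{j\in T}x_j>t\}=e^{-c_t^-/a^-}$, which is at least $e^{-1}$ in the first case and at most $e^{-1-\eta}$ in the second. Amplify in the same way.

An order statistic of $q$ leaves is a maximum of minima over subsets of those leaves. It is therefore a formula of size $q2^q$.

\step{3. The formula.}
Let $g$ be the maximum of $\min\{g^+,g^-\}$ over all certificates, with $g=-\infty$ if there are none. Its size is bounded in terms of $\eps$ alone.

If $x_{(k)}\le t$, then $|U|+c_t^+-c_t^-<k$. By \eqref{eq:certificate}, every certificate then has $c_t^+<(1-\eta)a^+$ or $c_t^->(1+\eta)a^-$. Hence $\Pr\{g(x)>t\}\le n_3\eps'\le\eps$, which is~(a).

Given any value of $G$ at which some certificate satisfies \eqref{eq:satisfied}, we have $g(G)>-2\eps$ with probability at least $1-2\eps'\ge1-\eps/3$. Together with Step~1, this proves~(b).
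\end{proof}

\subsection{Comparison of expected maxima}

\begin{lemma}\label{lem:max}
In the setting of Section~\ref{sec:clt}, every $y\in\R^J$ satisfies
\[
 \bigl|\E\max_j(y_j+S_j)-\E\max_j(y_j+Z_j)\bigr|\le200\,\beta L .
\]
\end{lemma}

\begin{proof}
We replace $S$ by a jump process and follow a smoothed maximum along it. A small perturbation of the jumps absorbs the Taylor remainder.

\step{1. Poissonization.}
Let $f$ be convex and 1-Lipschitz for $\|\cdot\|_\infty$. For $w>0$, put $T_n=X_1+\dots+X_n$ and $\varphi(n)=\E f(wT_n)$. Jensen's inequality shows that $\varphi$ is nondecreasing. For $n\ge1$, exchangeability gives $T_{n+1}=\E[(1+1/n)T_n\mid T_{n+1}]$. Jensen's inequality and \eqref{eq:maximal} then yield
\[
 \varphi(n+1)\le\E f\bigl((1+1/n)wT_n\bigr)\le\varphi(n)+w\sqrt{2L/n}.
\]
Also $\varphi(1)\le\varphi(0)+w$. It follows that $|\varphi(n')-\varphi(n)|\le3w\sqrt{2L}\,|\sqrt{n'}-\sqrt n|$ for all $n,n'\ge0$. If $n'$ is Poisson with mean $n\ge1$, then $\E|\sqrt{n'}-\sqrt n|\le\E|n'-n|/\sqrt n\le1$.

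For each distinct positive weight in turn, replace its multiplicity by an independent Poisson variable with the same mean. Conditioning on the other summands, we see that the expected maximum changes by at most $3\beta\sqrt{2L}$ in total. The new sum is the time-1 value $\tilde S_1$ of a compound Poisson process with finite jump measure $\Pi=\sum_{i:w_i>0}\mathrm{Law}(w_iX_1)$. Its jumps $h$ satisfy
\[
 \|h\|_\infty\le\beta,\qquad\int h\,\Pi(dh)=0,\qquad\int hh^\top\,\Pi(dh)=\Sigma .
\]

\step{2. A Taylor bound from log-concavity.}
Let $\lambda=144\beta$, and set
\[
 F_0(x)=\lambda\log\sum_je^{x_j/\lambda},\qquad F_t(x)=\E F_0(x+\sqrt tZ).
\]
At a given $(t,x)$, write $p=\nabla F_t(x)$, $A=\nabla^2F_t(x)$, and $\mathbf D=\mathrm{diag}(p)$. Direct differentiation shows that $p$ is a positive probability vector, $A\mathbf 1=0$, $0\preceq A\preceq\mathbf D/\lambda$, and $\partial_tF_t=\frac12\mathrm{tr}(\Sigma A)$. For $z\in\R^J$, put
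\[
 s(z)=\mathbf D^{-1}Az,\qquad I(z)=\sum_jp_js_j(z)^2 .
\]
Thus $s_j(z)$ is the derivative of $\log p_j$ in direction $z$. We have
\begin{equation}\label{eq:score}
 \sum_jp_js_j(z)=0,\qquad\|s(z)\|_\infty\le\frac{2\|z\|_\infty}\lambda,\qquad I(z)\le\frac{z^\top\mathbf Dz}{\lambda^2}.
\end{equation}
The second relation holds because the derivative of $\partial_jF_0$ in direction $z$ is $\lambda^{-1}(z_j-z^\top\nabla F_0)\,\partial_jF_0$. The third holds because $\mathbf D^{-1/2}A\mathbf D^{-1/2}$ has operator norm at most $1/\lambda$.

Each $\partial_jF_0=e^{(x_j-F_0)/\lambda}$ is log-concave. Marginals of log-concave functions are log-concave \citep{prekopa1973}, so each $p_j$ is log-concave in $x$. Suppose that $\|z\|_\infty\le\lambda/2$ and $0\le\theta\le1$. Then
\[
 p_j(x+\theta z)-p_j-\theta p_js_j(z)\le p_j\bigl(e^{\theta s_j(z)}-1-\theta s_j(z)\bigr)\le\theta^2p_js_j(z)^2 .
\]
The left sides sum to zero over $j$, so their absolute values sum to at most $2\theta^2I(z)$. Multiplying by $z_j$, summing, and integrating over $\theta$ gives
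\begin{equation}\label{eq:taylor}
 \bigl|F_t(x+z)-F_t(x)-p^\top z-\tfrac12z^\top Az\bigr|\le\tfrac23\|z\|_\infty I(z).
\end{equation}

\step{3. Perturbing a jump.}
Fix $\zeta\in\{-1,1\}$. For a jump $h$, write $s=s(h)$ and define $v_j=12\zeta\beta\log(1+s_j)$. By \eqref{eq:score}, $\|s\|_\infty\le1/72$. Since $|\log(1+s_j)|\le2|s_j|$, we obtain
\[
 \|v\|_\infty\le\beta/3,\qquad v^\top\mathbf Dv\le576\beta^2I(h),\qquad\tfrac12v^\top Av\le2\beta I(h),\qquad I(v)\le I(h)/36 .
\]
The function $\sqrt I$ is a seminorm. At $z=h+v$, the right side of \eqref{eq:taylor} is therefore at most $\frac23\cdot\frac43\cdot\frac{49}{36}\,\beta I(h)\le2\beta I(h)$.

Next, $(1+s)\log(1+s)\ge s+s^2/3$ for $|s|\le1/2$. Using $Ah=\mathbf Ds$ and \eqref{eq:score}, we get
\[
 \zeta\,(p^\top v+v^\top Ah)=12\beta\sum_jp_j(1+s_j)\log(1+s_j)\ge4\beta I(h).
\]
This term dominates the sum of $\frac12v^\top Av$ and the remainder. Hence
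\begin{equation}\label{eq:drift}
 \zeta\bigl\{F_t(x+h+v)-F_t(x)-p^\top h-\tfrac12h^\top Ah\bigr\}\ge0 .
\end{equation}

\step{4. Summing the jumps.}
Start a process at $x(0)=y$. When $\tilde S$ jumps by $h$ at time $\theta\in[0,1]$, let the process jump by $h+v$, with $v$ computed at $(1-\theta,x(\theta-))$. The jump rate, the jumps, and the derivatives of $F$ are bounded. Dynkin's formula therefore applies to $F_{1-\theta}(x(\theta))$. By the moment identities for $\Pi$, its drift is the integral against $\Pi$ of the expression in braces in \eqref{eq:drift}. Thus
\[
 \zeta\,\{\E F_0(x(1))-F_1(y)\}\ge0 .
\]

We have $x_j(1)=y_j+\tilde S_{1,j}+12\zeta\beta\log M_j$, where $M_j$ is the product of the factors $1+s_j$ over all jumps. Given the jump times and the earlier jumps, each factor has mean 1, because $s(h)$ is linear in $h$. Hence $\E M_j=1$ and $\E\max_j\log M_j\le\log J$.

The function $F_0$ is increasing and commutes with adding a constant to all coordinates. Consequently,
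\[
 \zeta\,\{F_0(x(1))-F_0(y+\tilde S_1)\}\le12\beta\max_j\log M_j .
\]
Using both signs of $\zeta$ gives $|\E F_0(y+\tilde S_1)-\E F_0(y+Z)|\le12\beta\log J$. Finally, $0\le F_0(x)-\max_jx_j\le144\beta\log J$. The total error is at most $156\beta\log J+3\beta\sqrt{2L}\le200\beta L$.
\end{proof}

\subsection{The central limit theorem}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
Define $\omega(z)$ as the supremum of the left side of the claimed inequality over all instances with $\beta L\le z$. We must show that $\omega(0+)=0$. Fix $\eps\in(0,1/100]$.

\step{1. Clipped formulas are differences of maxima.}
Let $\mathcal C_d$ be the class of maxima of at most $(2J)^d$ affine functions whose slopes have $\ell_1$-norm at most $d$. For a member $f_1$ with slopes $\theta_1,\theta_2,\dots$, apply Lemma~\ref{lem:max} to the vectors $(\theta_a^\top X_i/d)_a$. This gives
\begin{equation}\label{eq:dc}
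 |\E f_1(y+S)-\E f_1(y+Z)|\le Cd^2\beta L .
\end{equation}

The sum and the maximum of two members of $\mathcal C_d$ lie in $\mathcal C_{2d}$. Let $\mathcal D_d=\mathcal C_d-\mathcal C_d$. This class is closed under negation, and
\[
 \max\{f_1-f_2,\,f_3-f_4\}=\max\{f_1+f_4,\,f_3+f_2\}-(f_2+f_4).
\]
Hence the maximum and the minimum of two members of $\mathcal D_d$ lie in $\mathcal D_{4d}$. Constants and finite leaves lie in $\mathcal D_1$.

Let $\chi(z)$ equal 0 for $z\le-3\eps$, equal 1 for $z\ge-2\eps$, and be linear in between. Since $\chi$ commutes with $\max$ and $\min$, the infinite leaves of a formula $g$ may be replaced by $-3\eps$ and $-2\eps$ without changing $\chi(g)$. If $g$ has size $r(\eps)$, it follows that $\eps\chi(g)\in\mathcal D_d$ for some $d$ depending only on $\eps$. By \eqref{eq:dc}, there is $z(\eps)>0$ such that $\beta L\le z(\eps)$ implies
\begin{equation}\label{eq:formula}
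 |\E\chi(g(y+S))-\E\chi(g(y+Z))|\le\eps
\end{equation}
for all such $g$ and all $y$. Assume from now on that $\beta L\le z(\eps)$.

\step{2. Comparing distribution functions.}
Write $U=(y+S)_{(k)}$ and $U'=(y+Z)_{(k)}$. Take $g$ from Proposition~\ref{prop:reduction} for $G=y+Z$, independently of $S$. Part~(b), inequality \eqref{eq:formula}, and part~(a) give, in turn,
\[
 \Pr\{U'\ge\eps\}\le\E\chi(g(y+Z))+\eps\le\E\chi(g(y+S))+2\eps\le\Pr\{U>-3\eps\}+3\eps .
\]
We may add any constant to all coordinates of $y$. We may also apply the same argument to $-y$, $-X_i$, and rank $J+1-k$. The distribution functions of $U$ and $U'$ therefore satisfy
\begin{equation}\label{eq:levy}
 F_{U'}(t-4\eps)-3\eps\le F_U(t)\le F_{U'}(t+4\eps)+3\eps\qquad\text{for all }t .
\end{equation}

\step{3. Integrating.}
Both $U$ and $U'$ have variance at most 1, by the two variance bounds stated at the start of this appendix. Chebyshev's inequality and \eqref{eq:levy} imply $|\E U-\E U'|\le5$.

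Let $T=\eps^{-1/2}\ge10$. By \eqref{eq:levy}, the integral of $|F_U-F_{U'}|$ over $|t-\E U'|\le T$ is at most $8\eps+6\eps T$. By Chebyshev's inequality, the rest of the integral is at most $C/T$. The full integral is the Wasserstein distance between $U$ and $U'$. Thus $\omega(z(\eps))\le C\sqrt\eps$, and $\eps$ was arbitrary.
\end{proof}

\subsection{Upper bounds for leaderboards}\label{app:upper}

Put $X_i=Y_i-\tau$ and $u=m/N$. Let $K_i$ be the number of times row $i$ appears in one resample, and let $j^*$ be the model at position $k$ in that resample. Define
\[
 W=\frac1{\sqrt N}\sum_iX_i,\qquad V=\frac1{\sqrt m}\sum_iK_iX_i,\qquad\sigma^2=\frac1m\sum_iK_i^2 .
\]
The count vector $K$ is independent of the rows. We have $\sigma\ge1$ and $\E\sigma^2=1+(m-1)/N\le1+u$. The scaled adjustment $\sqrt N\,\hat b_N(k)$ is the average over the $B$ resamples of
\begin{equation}\label{eq:summand}
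 V_{j^*}-\sqrt u\,W_{j^*}.
\end{equation}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:expansion}]
If $\|W\|_\infty<\Delta\sqrt N/2$, the sample keeps the tiers in order and $W_{\hat\pi(k)}=W_{[k]}$. Otherwise the two differ by at most $2\|W\|_\infty\le4\|W\|_\infty^2/(\Delta\sqrt N)$. By \eqref{eq:maximal},
\begin{equation}\label{eq:tiers}
 \bigl|\sqrt N\,b_N(k)-\E W_{[k]}\bigr|\le\frac{CL}{\Delta\sqrt N}.
\end{equation}
Theorem~\ref{thm:clt}, applied within the tier, gives $|\E W_{[k]}-\delta_k|\le\omega(L/\sqrt N)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bootstrap}(ii)]
We bound the two terms of \eqref{eq:summand} separately.

\step{1. The inherited error.}
Split $W=W^{\rm in}+W^{\rm out}$ according to whether $K_i\ge1$ or $K_i=0$. The first part has at most $m$ terms, so $\E\|W^{\rm in}\|_\infty\le\sqrt{2uL}$. The index $j^*$ is determined by $K$ and the rows that were drawn. Given these, $W^{\rm out}_{j^*}$ is centered with variance at most 1. Therefore
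\begin{equation}\label{eq:inherited}
 \sqrt u\,|\E W_{j^*}|\le u\sqrt{2L},\qquad\sqrt u\,\E|W_{j^*}|\le u\sqrt{2L}+\sqrt u .
\end{equation}

\step{2. Repeated rows.}
For a positive integer $\kappa$, a union bound gives $\Pr\{\max_iK_i\ge\kappa\}\le mu^{\kappa-1}/\kappa!$. Take $\kappa=21$ if $u\le N^{-1/10}$, and take $\kappa=\lceil2\log_2N\rceil+1$ otherwise. In both cases this probability is at most $1/N$.

In both cases we also have $\kappa^2L/\sqrt m\le C\rho$. This is immediate in the first case. In the second, $L\le\sqrt N$ gives
\[
 \frac{\kappa^2L/\sqrt m}{u\sqrt L}=\frac{\kappa^2\sqrt L}{u^{3/2}\sqrt N}\le\kappa^2N^{-1/10}\le C .
\]

\step{3. The resampled order statistic.}
Given $K$, the vector $V/\sigma$ is a weighted sum as in Section~\ref{sec:clt}. When $\max_iK_i<\kappa$, its weights have $\beta\le\kappa^2/\sqrt m$. Theorem~\ref{thm:clt} then gives
\[
 \bigl|\E[V_{[k]}\mid K]-\sigma\delta_k\bigr|\le\sigma\,\omega(C\rho).
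\]
On the complementary event, the left side is at most $2\sigma\sqrt{2L}$. By Cauchy--Schwarz, that event contributes at most $4\sqrt{L/N}$ in expectation. Also $\E(\sigma-1)\,|\delta_k|\le u\sqrt{2L}$. The argument for \eqref{eq:tiers} applies to $V$, with $m$ in place of $N$. Altogether,
\begin{equation}\label{eq:resampled}
 \E\bigl|\E[V_{[k]}\mid K]-\delta_k\bigr|\le C\omega(C\rho)+C\rho,\qquad\E|V_{j^*}-V_{[k]}|\le\frac{CL}{\Delta\sqrt m}.
\end{equation}

Combining \eqref{eq:inherited} and \eqref{eq:resampled} with the upper bound in Theorem~\ref{thm:expansion} proves the bound on $\mathcal R(k)$. For $k=1$, use Lemma~\ref{lem:max} in place of Theorem~\ref{thm:clt} throughout. This replaces $\omega(z)$ by $200z$.

\step{4. Fluctuations of the adjustment.}
Let $\bar V$ be the average of $V_{[k]}$ over the $B$ resamples. By \eqref{eq:inherited} and \eqref{eq:resampled},
\[
 \E\bigl|\sqrt N\,\hat b_N(k)-\bar V\bigr|\le C\rho/\Delta+\sqrt u .
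\]
Condition on all $B$ count vectors, and let $\bar K$ be their average. Changing row $i$ changes $\bar V$ by at most $\bar K_i/\sqrt m$. The conditional variance of $\bar V$ is thus at most $\sum_i\bar K_i^2/m$, whose expectation is at most $u+1/B$. By \eqref{eq:resampled}, the conditional mean of $\bar V$ is within $C\omega(C\rho)+C\rho$ of $\delta_k$ in mean absolute value. The triangle inequality completes the proof.
\end{proof}

\subsection{Lower bounds for leaderboards}\label{app:lower}

We use the construction of Section~\ref{sec:example} and the notation of Appendix~\ref{app:upper}. Maxima now range over the sign models. For a nonzero real weight vector $w$, equation \eqref{eq:example} gives
\[
 M(w):=\E\max_a\sum_iw_iX_{ia}=\frac\ell4\,\E\Bigl|\sum_iw_i\xi_{i1}\Bigr|,\qquad
 \delta_k=\frac\ell4\sqrt{\frac{2p}\pi}.
\]
In particular, $\sqrt N\,b_N(k)=M(w)$ for the equal weights $w_i=N^{-1/2}$.

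Let $U_1,\dots,U_N$ be independent and centered, with total variance $s^2>0$. The Wasserstein distance between $\sum_iU_i$ and $\mathcal N(0,s^2)$ is at most $s^{-2}\sum_i\E|U_i|^3$ \citep{goldstein2010}. This bound, the triangle inequality, and Cauchy--Schwarz give, respectively,
\begin{equation}\label{eq:M}
 \bigl|M(w)-\delta_k\|w\|_2\bigr|\le\frac\ell4\,\frac{\sum_i|w_i|^3}{\|w\|_2^2},\qquad
 M(w)\le\frac\ell4\,p\,\|w\|_1,\qquad
 M(w)\le\frac\ell4\sqrt p\,\|w\|_2 .
\end{equation}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:expansion}]
Take $\ell=\min\{\ell_0,N\}$ and $p=1/(4N)$. By the second bound in \eqref{eq:M},
\[
 \delta_k-\sqrt N\,b_N(k)\ge\frac\ell{4\sqrt N}\Bigl(\frac1{\sqrt{2\pi}}-\frac14\Bigr)\ge c\min\Bigl\{1,\frac L{\sqrt N}\Bigr\}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bootstrap}(i)]
In this construction $V_{j^*}=\max_aV_a$.

\step{1. Rare types.}
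Let $\ell\le\min\{\ell_0,m\}$ and $p=1/(4m)$. The sign models come in opposite pairs, so $|W_{j^*}|\le\max_aW_a$. The three bounds in \eqref{eq:M} give
\[
 \sqrt N\,b_N(k)\ge\frac\ell{4\sqrt m}\Bigl(\frac1{\sqrt{2\pi}}-\sqrt u\Bigr),\qquad
 \E V_{j^*}\le\frac\ell{16\sqrt m},\qquad
 \E|W_{j^*}|\le\frac\ell{8\sqrt m}.
\]
By \eqref{eq:summand}, if $u\le1/400$, then
\begin{equation}\label{eq:rare}
 \mathcal R(k)\ge\frac\ell{4\sqrt m}\Bigl(\frac1{\sqrt{2\pi}}-\frac14-\frac32\sqrt u\Bigr)\ge\frac\ell{60\sqrt m}.
\end{equation}

\step{2. Common types.}
Let $\ell\le\ell_0$ and $p=1/\ell$, and put $V'=V-\frac12\sqrt u\,W$. Then
\[
 V_{j^*}-\sqrt u\,W_{j^*}=2V'_{j^*}-V_{j^*}\le2\max_aV'_a-\max_aV_a .
\]
Given $K$, the vector $V'$ has weights $(K_i-u/2)/\sqrt m$. Their squares sum to $\sigma^2-3u/4\ge1/4$. Moreover, $\E K_i^3\le5u$ and $|K_i-u/2|^3\le K_i^3+u$. Applying the first bound in \eqref{eq:M} to $V$ and $V'$ gives
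\[
 \sqrt N\,\E\hat b_N(k)\le\delta_k\,\E\Bigl[2\sqrt{\sigma^2-3u/4}-\sigma\Bigr]+\frac{C\ell}{\sqrt m}.
\]

The function $z\mapsto2\sqrt{z-3u/4}-\sqrt z$ is increasing and concave on $[1,\infty)$, and $\E\sigma^2\le1+u$. The expectation on the right is thus at most $\sqrt{4+u}-\sqrt{1+u}$. This expression is convex in $u$. It equals 1 at $u=0$ and is below $5/6$ at $u=1$, so it is at most $1-u/6$. Since $\sqrt N\,b_N(k)\ge\delta_k-\ell/(4\sqrt N)$ and $\delta_k=\sqrt{\ell/(8\pi)}$, we conclude that
\begin{equation}\label{eq:common}
 \mathcal R(k)\ge c\,u\sqrt\ell-\frac{C\ell}{\sqrt m}.
\end{equation}

\step{3. Combining the two examples.}
If $u>1/400$, then \eqref{eq:common} with $\ell=1$ gives $\mathcal R(k)\ge c$ for $N\ge N_0$. If $u\le1/400$ and $\ell_0>m$, then \eqref{eq:rare} with $\ell=m$ gives $\mathcal R(k)\ge c$.

In the remaining case, both bounds hold with $\ell=\ell_0$. Adding a large constant multiple of \eqref{eq:rare} to \eqref{eq:common} gives $\mathcal R(k)\ge c\,(\ell_0/\sqrt m+u\sqrt{\ell_0})\ge c\rho$.
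\end{proof}

The equivalence in Theorem~\ref{thm:bootstrap} follows from parts (i) and (ii), because $\rho\to0$ implies that $L\le\sqrt N$ eventually.

\begin{proof}[Proof of Corollary~\ref{cor:size}]
For every $m$,
\[
 \rho\ge\Bigl(\frac L{\sqrt m}\Bigr)^{2/3}\Bigl(\frac mN\sqrt L\Bigr)^{1/3}=L^{5/6}N^{-1/3}.
\]
If $L\le N^{2/5}$, then $m=\lceil N^{2/3}L^{1/3}\rceil$ is at most $N$ and gives $\rho\le3L^{5/6}N^{-1/3}$. The first and third claims now follow from Theorem~\ref{thm:bootstrap}. For $m=\lfloor N^\gamma\rfloor$, the two terms of $\rho$ vanish exactly when $L=o(N^{\gamma/2})$ and $L=o(N^{2-2\gamma})$, respectively.
\end{proof}

\section{Extended Related Work}\label{app:related}

\paragraph{Selection bias and resampling.}
The closest work is \citet{xu2026}, from which we take the model, the tier assumption, the Gaussian formula, and the estimator. Earlier, \citet{simon2013} estimated selection bias rank by rank with a parametric bootstrap, and \citet{tan2014} allowed dependence among the estimates. Balancing an error of order $m^{-1/2}$ against one of order $m/N$ is familiar from subsampling and the $m$-out-of-$N$ bootstrap in fixed dimension \citep{politis1994,bickel1997}. Theorem~\ref{thm:bootstrap} identifies how each error depends on $J$ for this nonsmooth target and shows that both are unavoidable.

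\paragraph{Gaussian approximation of maxima.}
Smoothing a maximum by a log-partition function is a standard device \citep{talagrand2002,cck2013}. For Rademacher sums with coefficients bounded by $N^{-1/2}$, the comparisons of expected maxima in \citet{talagrand2002} and \citet{sharma2023} have worst-case order $L^{3/4}N^{-1/4}$ when $L\le N$. Near root-$N$ Kolmogorov bounds over rectangles under arbitrary covariance are due to \citet{lopes2026} and \citet{cckk2026}, and \citet{optimal2026} removes a remaining logarithmic factor. Lemma~\ref{lem:max} is an expected-value counterpart of those bounds, and we claim no priority for the case of the maximum. We include a proof because we need weights, shifts, and no lower bound on the variances.

\paragraph{Other order statistics.}
\citet{kozbur2021} proves an anticoncentration bound for the $k$-th largest Gaussian coordinate that is linear in $k$. \citet{ding2025} smooth the order statistic over all subsets of size $k$, which also costs powers of $k$. \citet{song2026} develop second-order bootstrap expansions for the $k$-th largest coordinate. These papers address critical values, which require control of distribution functions at a finer scale than ours. Bias requires only Wasserstein control, and Theorem~\ref{thm:clt} shows that in this metric the admissible dimension does not depend on the rank.

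\paragraph{Dimension-free approximation.}
Estimating a count by asking whether random subsets hit a set is an old idea in approximate counting \citep{stockmeyer1983}. We use it in Step~2 of the proof of Proposition~\ref{prop:reduction}. \citet{de2024} approximate a Gaussian supremum by the maximum of boundedly many shifted coordinates. Their guarantee concerns the maximum and holds under the Gaussian law. Proposition~\ref{prop:reduction} allows leaves with many coordinates. In return, it covers every rank and gives a one-sided guarantee at every input, which is what the comparison with a non-Gaussian sum requires.

\end{document}
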